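\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\e}{\mathbf e}
\newcommand{\x}{\mathbf x}
\newcommand{\cc}{\mathfrak c}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cF}{\mathcal F}
\newcommand{\Cs}{\mathcal C^{\star}}
\newcommand{\GN}{\Gamma_{\mathrm N}}
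\newcommand{\GD}{\Gamma_{\mathrm D}}
\newcommand{\ord}{\operatorname{ord}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Analyticity and sensitivity of the stick-slip front for a friction problem in three-dimensional linear elasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the free boundary that separates sticking from slipping in the three-dimensional Tresca friction problem, for an arbitrary anisotropic and heterogeneous linear elastic material. Near its regular points, we prove that this front is a smooth curve if the data are smooth, and a real analytic curve if they are analytic. For isotropic materials, being regular is only a condition on the order of vanishing of the slip. On a closed friction surface where every transition point is regular, we then prove that the front depends analytically on the loads and on the friction threshold, and so does the displacement in coordinates that follow the front. The velocity of the front is given by a stress intensity factor. As an application, the cost functional of an optimal control problem for the threshold is analytic at such a configuration. The proofs use no regularization and, for general materials, no comparison principle or monotonicity formula.
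\end{abstract}

\section{Introduction}

\paragraph{General context and motivation}
Let $\Omega\subset\R^3$ be a bounded connected Lipschitz domain whose boundary $\Gamma$ is split into two parts $\GD$ and $\GN$ of positive measure. The \emph{Tresca friction problem} with prescribed normal stress~\cite{DL} is
\begin{equation}\tag{TP}\label{TP}
\left\{\begin{array}{rcll}
-\mathrm{div}(\mathrm{Ae}(u))&=&f&\text{in }\Omega,\\
u&=&0&\text{on }\GD,\\
\sigma_{\mathrm n}(u)&=&h&\text{on }\GN,\\
|\sigma_\tau(u)|\le g\ \text{ and }\ u_\tau\cdot\sigma_\tau(u)+g|u_\tau|&=&0&\text{on }\GN.
\end{array}\right.
\end{equation}
Here $\mathrm e(u)$ is the symmetric gradient, the stiffness tensor $\mathrm A$ is symmetric and positive definite on symmetric matrices, $\sigma_{\mathrm n}$ and $\sigma_\tau$ are the normal and shear stresses, and $g>0$ is the friction threshold. The body slips on the \emph{slip zone} $S:=\{u_\tau\ne0\}$ and sticks on the rest of $\GN$. The boundary of $S$ in $\GN$ is the \emph{stick-slip front}.

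The sensitivity analysis of~\eqref{TP} is governed by this front. The duality approach of~\cite{SZ} rests on regularity assumptions on the zones, and Christof and Wachsmuth~\cite{CW} showed that it cannot do without them. Bourdin, Caubet and Jacob de Cordemoy~\cite{BCJ} proved that the derivative of $u$ with respect to $(f,g,h)$ solves a new boundary value problem, the \emph{tangential Signorini problem}. They assume that the friction functional is twice epi-differentiable, with a prescribed epi-derivative, and that $g/|u_\tau|\in L^4(S)$. To know what such hypotheses mean, and to go beyond the first derivative, one needs to know what the front looks like and how it moves.

\paragraph{Objective and methodology}
We answer these two questions at the nondegenerate points of the front. Our starting point is that the tangential Signorini problem of~\cite{BCJ} is also the blow-up limit of~\eqref{TP} at such a point. It has a solution, homogeneous of degree $3/2$, which slips on a half-plane. We perform a sensitivity analysis around this profile at every scale, using only an energy inequality, and obtain a front of class $C^{1,1/4}$. We then straighten the front. In suitable coordinates, the nonsmooth friction law becomes an analytic equation between Banach spaces whose differential is bounded below.

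\paragraph{Main result}
Throughout, $\Cs$ stands either for $C^\infty$ or for real analytic. Let $x_0$ be an interior point of $\GN$ near which $\Gamma,\mathrm A,f,g,h$ are of class $\Cs$. Then $u$ is continuous near $x_0$ (Lemma~\ref{H2}), and we set
\[
\ord(x_0):=\sup\{\mu\ge0\mid |u_\tau(x)|=O(|x-x_0|^\mu)\}.
\]

\begin{definition}[Regular point]\label{regular}
The point $x_0$ is \emph{regular} if $1<\ord(x_0)<2$ and at least one of the following holds:
\begin{itemize}
\item[\rm(a)] the tensor $\mathrm A(x_0)$ is isotropic;
\item[\rm(b)] for some unit tangent vector $\xi$, the symmetric difference of $S$ and $\{x\in\Gamma\mid (x-x_0)\cdot\xi>0\}$ has density zero at $x_0$.
\end{itemize}
\end{definition}

Theorem~\ref{main} states that \emph{near a regular point the front is a curve of class $\Cs$}. On one side of it, $u_\tau=0$ and $|\sigma_\tau(u)|<g$. On the other side,
\begin{equation}\label{expansion}
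u_\tau=\mathsf a\,d^{3/2}\,\mathsf e+O(d^{13/8}),
\end{equation}
where $d$ is the distance to the front. The amplitude $\mathsf a>0$ and the unit vector $\mathsf e$ are functions of class $\Cs$ on the front, evaluated at the nearest point.

\paragraph{Application to sensitivity analysis and optimal control}
By~\eqref{expansion}, $g/|u_\tau|$ is not even integrable on $S$ as soon as there is one regular point. The theorem of~\cite{BCJ} therefore does not apply to a regular front. Assume that $\GN$ is a closed surface on which every transition point is regular. We prove in Theorem~\ref{sens} that the front depends in a $\Cs$ way on parameters in $(f,g,h)$, and that so does the displacement in coordinates that follow the front. Its first derivative $\dot u$ solves the problem found in~\cite{BCJ}. Moreover $\dot u_\tau\sim\mathsf k\,d^{1/2}\mathsf e$, and the slip zone expands with normal velocity $2\mathsf k/(3\mathsf a)$. We deduce that the cost functional of~\cite{BCJ} is of class $\Cs$, and we compute its second derivative.

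\paragraph{Novelty and originality of the present paper}
For the scalar thin obstacle problem, the regular free boundary is $C^{1,\alpha}$~\cite{ACS}, smooth~\cite{DS} and analytic~\cite{KPS,KRS}. For frictionless contact of a homogeneous isotropic body, Andersson~\cite{And} proved $C^{1,\alpha}$ regularity by linearization, and R\"uland and Shi~\cite{RS} obtained higher regularity by a reduction to a scalar problem. Dependence of the free boundary on the data is studied for the classical obstacle problem in~\cite{Sch,SS}. We know of no earlier result on the smoothness or the analyticity of the front in three-dimensional friction, or on higher order sensitivity in its presence.

The new difficulty is that the direction of slip is unknown, so that the problem is not scalar even for isotropic materials. Its linearization contains the potential $g/|u_\tau|\sim d^{-3/2}$, which is more singular than the Dirichlet-to-Neumann operator can control. The energy inequality of Lemma~\ref{energy} and the uniform estimate of Proposition~\ref{apriori} use the sign of this potential.

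Several tools are borrowed. Excess decay without a maximum principle goes back, in this field, to~\cite{And}, and the treatment of the translations of a singular line is inspired by Simon~\cite{Si1}. Transverse components also become negligible in the vectorial problem of~\cite{DT}. We prove Schauder estimates by blow-up as in~\cite{Si2}, and we use Stroh's formalism~\cite{St}, a paraproduct~\cite{Bo} and the good unknown of~\cite{Al}. Spatial analyticity comes from Angenent's parameter trick~\cite{Ang}, which was applied to thin obstacles, in spaces with prescribed asymptotics, in~\cite{KRS}. Case (a) of Definition~\ref{regular} relies on a theorem of Ros-Oton, Torres-Latorre and Weidner~\cite{RTW}.

\paragraph{Organization of the paper}
Section~\ref{sec2} introduces three boundary value problems, studies the solutions that are close to the half-plane profile, straightens the front and proves the main result. Section~\ref{sec3} deals with sensitivity and optimal control. Appendix~\ref{app} collects auxiliary results.

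\section{Main result}\label{sec2}

Let $H:=\{x_3>0\}$, $\Sigma:=\partial H$ and $\Sigma^\pm:=\Sigma\cap\{\pm x_1>0\}$. We denote by $(\e_j)$ the canonical basis and by $\rho:=(x_1^2+x_3^2)^{1/2}$ the distance to the \emph{axis} $\R\e_2$. We identify $\R^2$ with $\R^2\times\{0\}$ and write $y':=(y_1,y_2)$. For $X\in\Sigma$, $\B_r(X)$ is the half-ball of $H$ with center $X$ and radius $r$, and
\[
\|w\|_{X,r}:=\Big(r^{-3}\int_{\B_r(X)}|w|^2\Big)^{1/2}.
\]
The center is omitted when it is $0$. Cut-off functions and local convergence are understood up to $\Sigma$, and we pass to subsequences without relabeling.

\subsection{Three boundary value problems}

\subsubsection{A normalized Tresca friction problem}

A family $A=(A^{jk})_{1\le j,k\le3}$ of real $3\times3$ matrices is \emph{admissible} if $A^{kj}=(A^{jk})^\top$ and if, for some $c>0$,
\[
\int_HA^{jk}\partial_k\varphi\cdot\partial_j\varphi\ge c\int_H|\nabla\varphi|^2,\qquad\forall\varphi\in H^1(H,\R^3).
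\]
All tensors below take their values in a fixed compact set $\cK$ of admissible tensors, on which constants may depend. For smooth data $\cc=(A,B,f)$, where $B$ collects the lower order coefficients, set
\[
\cL y:=-A^{jk}\partial_j\partial_ky+B^j\partial_jy+B^0y,\qquad \cT y:=-A^{3k}\partial_ky+B^\Sigma y,
\]
and $\delta(\cc):=\|\nabla A\|_{C^2}+\|B\|_{C^3}+\|f\|_{C^3}$. We write $L$ and $T$ when $A$ is constant and $B=0$. Given $\eps>0$ and $\ell\in\R^2$, we consider local weak solutions of
\begin{equation}\tag{NP}\label{NP}
\cL y=f\ \text{ in }H,\qquad \cT_3y=0\ \text{ and }\ \lambda:=\ell-\eps\cT'y\in\partial|\cdot|(y')\ \text{ on }\Sigma.
\end{equation}
The inclusion means that $|\lambda|\le1$ and $\lambda\cdot y'=|y'|$.

Problem~\eqref{TP} takes this form near $x_0$, with $\eps=1$, $\ell=0$, $|y'|=|u_\tau|$ and data of class $\Cs$. To see this, flatten $\Gamma$, write $u$ in an orthonormal frame whose third vector is normal on $\Gamma$, and divide the equations by the product of $g$ and the surface Jacobian. Korn's inequality gives admissibility. Since $A^{33}$ is invertible, a field $x_3n(x_1,x_2)$ can be given any traction, and we subtract one to remove $h$. We choose the differential of the chart at $0$ equal to the frame, so that $A(0)$ is a multiple of $\mathrm A(x_0)$.

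A \emph{jet} at $X\in\Sigma$ is an affine field $P$ such that $P'=0$ on $\Sigma$ and $\cT_3P(X)=0$. We put $|P|:=|P(X)|+|\nabla P|$, and we denote by $P^*=P+x_3n(x_1,x_2)$ the field with constant traction $\cT P(X)$. For $r,m>0$,
\begin{equation}\label{rescale}
m^{-1}(y-P^*)(X+r\,\cdot)\quad\text{solves~\eqref{NP} with }(\ell,\eps)\text{ replaced by }\big(\ell-\eps\cT'P(X),\ \eps m/r\big).
\end{equation}
On bounded sets, the new coefficients are within $O(\delta(\cc)r)$ of the frozen ones. The new right-hand side, and the $C^2$ norm of $m^{-1}(P^*-P)(X+r\,\cdot)$, are $O(\delta(\cc)(1+|P|)r^2/m)$.

\begin{lemma}\label{H2}
If $y$ solves~\eqref{NP} in $\B_1$ with $|\ell|\le1$, then $\|y\|_{H^2(\B_{1/2})}\le C(\|y\|_{L^2(\B_1)}+\|f\|_{L^2(\B_1)})$, where $C$ depends on bounds for the coefficients but not on $\eps$ or $\ell$. In particular $y$ is continuous.
\end{lemma}

\begin{proof}
On $\Sigma$ we have
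\begin{equation}\label{sign}
-\eps\,\cT y\cdot y=|y'|-\ell\cdot y'\ge(1-|\ell|)|y'|\ge0.
\end{equation}
By monotonicity of $\partial|\cdot|$, we also have $D_h(\cT y)\cdot D_hy\le0$ for every tangential difference quotient $D_h$. Testing with $\chi^2y$ and with $-D_{-h}(\chi^2D_hy)$, where $\chi$ is a cut-off function, bounds $\nabla y$ and its tangential derivatives. The equation then bounds $\partial_3^2y$.
\end{proof}

\subsubsection{A linear mixed problem}

Let $A$ be constant, $\xi\in\R^2\setminus\{0\}$ and $\mathbf b\in\mathbb C^2$. By the Lax--Milgram theorem on the half-line, there is a unique solution $e^{i\xi\cdot x'}\phi(x_3)$ of $Ly=0$, $T_3y=0$, with $\phi\in H^1(0,\infty)$ and $(\phi_1,\phi_2)(0)=\mathbf b$. The full Dirichlet problem is uniquely solvable too, so $\phi(x_3)=e^{ix_3Z(\xi)}Y(\xi)\mathbf b$ for a $3\times2$ matrix $Y(\xi)$ and a $3\times3$ matrix $Z(\xi)$ with spectrum in the upper half-plane. We write the tangential traction as $e^{i\xi\cdot x'}M(\xi)\mathbf b$. The matrices $Z,Y,M$ are analytic in $(A,\xi)$. By Green's formula $M(\xi)$ is Hermitian and positive definite. It is positively homogeneous of degree one, and $M(-\xi)=\overline{M(\xi)}$.

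For $\xi=(1,-\kappa)$ and $\mathbf b\in\R^2$, we define the \emph{profiles}
\[
W[A,\kappa](x_1,x_3):=\Re\big((x_1I+x_3Z)^{3/2}Y\big),\qquad V[A,\kappa,\mathbf b](x):=W[A,\kappa](x_1-\kappa x_2,x_3)\,\mathbf b,
\]
with arguments taken in $[0,\pi]$. The algebraic relations satisfied by $Z$ and $Y$ do not depend on the holomorphic function applied to $(\xi\cdot x')I+x_3Z$. Hence $LV=0$, $T_3V=0$ and, with $d=x_1-\kappa x_2$,
\begin{equation}\label{profile}
V'=d_+^{3/2}\,\mathbf b,\qquad T'V=\tfrac32\big(d_+^{1/2}\Im M+d_-^{1/2}\Re M\big)\mathbf b\qquad\text{on }\Sigma.
\end{equation}
As $\Im M$ is antisymmetric, $\mathbf b\cdot T'V$ vanishes for $d>0$. It is at least $c|\mathbf b|^2d_-^{1/2}$ for $d<0$. Note that $V\in H^2_{\rm loc}$. We set
\[
W_0:=V[A,0,\e_1],\qquad W_1:=\partial_\kappa V[A,0,\e_1]=\partial_\kappa W[A,0]\e_1-x_2\partial_1W_0.
\]
The linear mixed problem, understood weakly in $H^1_{\rm loc}$, is
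\begin{equation}\tag{MP}\label{MP}
Lw=0\text{ in }H,\qquad T_3w=0=w_2\text{ on }\Sigma,\qquad w_1=0\text{ on }\Sigma^-,\qquad T_1w=0\text{ on }\Sigma^+.
\end{equation}
Let $\cE$ be the space spanned by $\partial_1W_0$, $W_0$, $W_1$ and the affine fields $P$ with $P'=0$ on $\Sigma$ and $TP\in\R\e_2$. Its elements solve~\eqref{MP}.

\begin{proposition}\label{liouville}
If $w$ solves~\eqref{MP} in $H$ and $\|w\|_R=O(R^\mu)$ as $R\to\infty$, with $\mu<2$, then $w\in\cE$.
\end{proposition}

\begin{proof}
We use repeatedly the following consequence of the classical derivative estimates:
\begin{equation}\label{stickL}
Lw=0\text{ in }H,\quad w'=0=T_3w\text{ on }\Sigma,\quad \|w\|_R=o(R^2)\qquad\Longrightarrow\qquad w\text{ is affine}.
\end{equation}
Assume first that $w$ does not depend on $x_2$. On the line, $\varphi:=w_1$ and $\psi:=T_1w$ are tempered distributions supported in $[0,\infty)$ and $(-\infty,0]$ respectively. Let $\eta$ be a Schwartz function with $\hat\eta\in C_c^\infty(\R\setminus\{0\})$. Apply Green's formula to $w$ and to the Schwartz solution with tangential trace $\eta\e_1$ and zero normal traction. This gives $\hat\psi=M_{11}(\e_1)|\zeta|\hat\varphi$ for real $\zeta\ne0$. Therefore the functions
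\[
M_{11}(\e_1)(i\zeta)^{1/2}\hat\varphi(\zeta)\quad(\Im\zeta<0),\qquad(-i\zeta)^{-1/2}\hat\psi(\zeta)\quad(\Im\zeta>0)
\]
glue to a holomorphic function on $\mathbb C\setminus\{0\}$, bounded by $C(|\zeta|+|\zeta|^{-1})^n|\Im\zeta|^{-n}$ for some $n$. By subharmonicity of the logarithm of its modulus, it has polynomial growth at $0$ and at infinity, so it is a Laurent polynomial. Thus $\varphi$ is a finite combination of the $(x_1)_+^{k+1/2}$, and $k\ge0$ because $\varphi\in L^2_{\rm loc}$. The Caccioppoli and trace inequalities give $k+1/2\le\mu$. We subtract multiples of $\partial_1W_0$ and $W_0$ and apply~\eqref{stickL} to get $w\in\cE$.

In general, the Caccioppoli inequality for difference quotients shows that $\partial_2^jw$ solves~\eqref{MP} and grows at most like $R^{\mu-j}$. Hence $\partial_2^4w=0$ and $w=\sum_{j\le3}x_2^jw^{(j)}(x_1,x_3)$, where $w^{(j)}$ grows at most like $R^{\mu-j}$. The top coefficient solves~\eqref{MP}. By the first part, $w^{(3)}=w^{(2)}=0$ and $w^{(1)}=c_1\partial_1W_0+c_2\e_3$. Let $P=x_2\e_3+x_3n$ be affine with $TP=0$. Then $w+c_1W_1-c_2P$ does not depend on $x_2$, and the first part applies again.
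\end{proof}

\begin{lemma}\label{decay}
Every solution of~\eqref{MP} in $\B_1$ satisfies $\min_{J\in\cE}\|w-J\|_r\le Cr^{15/8}\|w\|_1$ for $r\le1$.
\end{lemma}

\begin{proof}
Otherwise Lemma~\ref{select} provides tensors $A_n\to A$ and rescaled solutions $w_n$ on half-balls exhausting $H$, such that $\|w_n\|_1=1$, $w_n$ is orthogonal in $L^2(\B_1)$ to the space $\cE$ of $A_n$, and $\|w_n\|_R\le CR^{15/8}$. By the Caccioppoli inequality they converge in $L^2_{\rm loc}$. The limit contradicts Proposition~\ref{liouville}.
\end{proof}

\subsubsection{A tangential Signorini problem}

On the half-space, with a constant direction, the conditions introduced in~\cite{BCJ} read
\begin{equation}\tag{SP}\label{SP}
Ly=0\text{ in }H,\qquad T_3y=0=y_2,\quad y_1\ge0,\quad T_1y\ge0,\quad y_1T_1y=0\quad\text{on }\Sigma.
\end{equation}
By~\eqref{profile}, $W_0$ is a solution.

\begin{proposition}\label{classif}
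Let $y\in H^2_{\rm loc}$ solve~\eqref{SP}, with $y_1(0)=0$, $y_1\not\equiv0$ on $\Sigma$, and $\|y\|_R=O(R^\mu)$ for some $\mu<2$. Assume that $A$ is an isotropic stiffness tensor, or that $y$ solves~\eqref{MP}. Then, after a rotation of the variables $(x_1,x_2)$, $y-cW_0(\cdot-X)$ is affine for some $c>0$ and $X\in\Sigma$.
\end{proposition}

\begin{proof}
If $y$ solves~\eqref{MP}, then $y\in\cE$. The coefficients of $\partial_1W_0$ and $W_1$ vanish because the trace of $y$ belongs to $H^1_{\rm loc}(\Sigma)$.

Let $A$ be isotropic, with Poisson ratio $\nu\in(-1,1/2)$. By Cerruti's solution, $M_{11}(\xi)$ is a positive multiple of $|\xi|+\frac{\nu}{1-\nu}\xi_1^2/|\xi|$. This is the symbol of an operator $\mathcal M$ as in Theorem~\ref{rtw}, whose kernel is a positive multiple of
\[
\big((1-2\nu)|x|^2+3\nu x_1^2\big)|x|^{-5}>0.
\]
Let $X$ be a boundary point of $\{y_1>0\}$ in $\Sigma$. The fields $y^R:=R^{-\mu}y(X+R\,\cdot)$, $R\ge1$, are bounded in $H^1(\B_4)$. Take a cut-off function $\chi\ge0$ supported in the disc of radius $3$ and equal to $1$ on the disc of radius $2$. Subtract from $y^R$ the decaying solution with tangential trace $\chi y_1^R\e_1$ and zero normal traction. The difference is smooth near the closed unit disc, uniformly in $R$. Hence $T_1y^R=\mathcal M(\chi y_1^R)+F$ on this disc, with $F$ in a bounded subset of $C_c^\infty(\R^2)$.

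Since $1/M_{11}$ is locally integrable, $\phi:=\mathcal M^{-1}F$ is bounded together with its derivatives. The bounded continuous function $U:=\chi y_1^R+\phi$ solves $\min\{\mathcal MU,U-\phi\}=0$ in the unit disc. Choose $\beta\in(0,1/2)$ with $3/2+\beta>\mu$. Theorem~\ref{rtw} gives $c_R\ge0$ and unit vectors $\xi_R$ such that
\[
\big|y_1(x)-c_R((x-X)\cdot\xi_R)_+^{3/2}\big|\le CR^{\mu-3/2-\beta}|x-X|^{3/2+\beta},\qquad x\in\Sigma,\ |x-X|<R/4.
\]
Letting $R\to\infty$ yields $y_1=c((x-X)\cdot\xi)_+^{3/2}$ on $\Sigma$, and~\eqref{stickL} concludes the proof.
\end{proof}

\subsection{Flat solutions}

\begin{definition}[Flat solution]
A solution $y$ of~\eqref{NP} in $\B_{100}$ with $\ell=\e_1$ is \emph{$\delta$-flat} if
$\delta(\cc)+\eps+\|y-W_0\|_{L^2(\B_{100})}<\delta$, where $W_0$ is the profile of $A(0)$.
\end{definition}

\subsubsection{Blow-up at a regular point}

\begin{proposition}\label{blowup}
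Let $x_0$ be regular and $\delta>0$. After rotations of $(x_1,x_2)$ and of $(y_1,y_2)$, some rescaling~\eqref{rescale} of the solution at $X=0$ is $\delta$-flat.
\end{proposition}

\begin{proof}
We start from~\eqref{NP} in $\B_1$, with $\eps=1$ and $\ell=0$. Let $D(r)$ be the minimum of $\|y-P\|_r$ over the jets at $0$.

\emph{Step 1.} Fix $\mu\in(1,2)$ and suppose that $r^{-\mu}D(r)$ is unbounded. By Lemma~\ref{select} there are $r_n\to0$ and jets $P_n$ such that $m_n:=D(r_n)\gg r_n^\mu$ and $\|y-P_n\|_{Rr_n}\le CR^\mu m_n$ for $1\le R\le1/r_n$. In particular $|P_n|\le Cm_nr_n^{-\mu}$, so $(1+|P_n|)r_n^2/m_n\to0$. The rescalings $y_n$ given by~\eqref{rescale} solve~\eqref{NP} with some $\ell_n$, with $\eps_n=m_n/r_n$, and with $\delta(\cc_n)\to0$ on bounded sets.

Let $\chi\ge0$ be a fixed bump function on $\Sigma$ with integral $1$. Green's formula, with test fields that have trace $\chi\e_j$ and zero adjoint traction, shows that $\int_\Sigma\chi\,\cT'y_n$ is bounded. Since $|\lambda|\le1$, we get $|\ell_n|\le1+C\eps_n$. We may therefore modify $P_n$, changing $y_n$ by a locally bounded field of the form $x_3n$, so that either $|\ell_n|=1$ or $(1-|\ell_n|)/\eps_n\to+\infty$.

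By Lemma~\ref{H2}, $y_n$ converges to some $y_\infty$ weakly in $H^2_{\rm loc}$ and locally uniformly, and $\cT y_n\to Ty_\infty$ in $L^2_{\rm loc}(\Sigma)$. If $y_\infty'$ vanished on $\Sigma$, then $y_\infty$ would be a limit of rescaled jets by~\eqref{stickL}, which contradicts $D(r_n)=m_n$. Hence $y'_\infty\not\equiv0$ on $\Sigma$. By~\eqref{sign} this forces $|\ell_n|=1$. It also forces $\mu\ge\ord(x_0)$.

\emph{Step 2.} Since $\ord(x_0)>1$, Step 1 shows that $D(r)=o(r)$. Now take $\mu\in(\ord(x_0),2)$. If we had $D(r)=O(r^\mu)$, the same normalization with $m=r^\mu$ and Lemma~\ref{H2} would give $y'=O(|x|^\mu)$ on $\Sigma$, which is false. So Step 1 applies, with $\eps_n\to0$.

Rotating variables and components together, we may assume that $\ell_n=\e_1$. Then~\eqref{sign} gives $|y_\infty'|=y_{\infty,1}$ and $Ty_\infty\cdot y_\infty\le0$, while $\cT_1y_n=(1-\lambda_1)/\eps_n\ge0$. Thus $y_\infty$ solves~\eqref{SP}. On the slip zone of $y_n$ we have $|\lambda|=1$, that is, $\cT_1y_n=\eps_n|\cT'y_n|^2/2$. In case (b) of Definition~\ref{regular}, it follows that $y_\infty$ solves~\eqref{MP} after a rotation of the variables. In both cases Proposition~\ref{classif} shows that $c^{-1}R^{-3/2}y_\infty(R\,\cdot)\to W_0$ as $R\to\infty$. We choose $R$ large, then $n$ large.
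\end{proof}

\subsubsection{Improvement of flatness}

The profiles do not solve~\eqref{NP}, because their transverse traction need not vanish. The next lemma shows that this costs only $O(\eps)$ in the energy.

\begin{lemma}\label{energy}
Let $y$ solve~\eqref{NP} in a half-ball $\B$ centered at $0$, with $\eps\le1$ and with $\ell=e$ a unit vector. Assume that $\|A-A(0)\|_{C^1}+\|B\|_\infty+\|f\|_\infty\le\delta\le1$. Let $V=V[A(0),\kappa,(1+a)e]$ with $|\kappa|,|a|\le1/2$. Then, for every cut-off function $\chi$ of $\B$,
\[
\|\chi(y-V)\|_{H^1}^2+\int_\Sigma\chi^2\Big(\frac{|y'|-e\cdot y'}{\eps}+\frac{1-\lambda\cdot e}{\eps}\,|V'|+(e\cdot T'V)|y'|\Big)\le C_\chi\big(\|y-V\|^2_{L^2(\B)}+\delta^2+\eps\big).
\]
The three terms in the integral are nonnegative.
\end{lemma}

\begin{proof}
Set $\bar\lambda:=e-\eps T'V$. Then $\cL(y-V)=O(\delta)$ in $L^2$, and $\cT(y-V)=(\bar\lambda-\lambda)/\eps+O(\delta)$. By~\eqref{profile}, $\bar\lambda\cdot V'=|V'|$. With $G:=|y'|-e\cdot y'$, this gives
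\[
(\lambda-\bar\lambda)\cdot(y'-V')=G+(1-\lambda\cdot e)|V'|+\eps\,T'V\cdot y'.
\]
Since $\big|y'-|y'|e\big|^2=2|y'|G$, the last term is at least $\eps(e\cdot T'V)|y'|-G/2-C\eps^2|y'|$. We test with $\chi^2(y-V)$ and use $\int_\Sigma\chi^2|y'|\le C+C\|\chi(y-V)\|_{H^1}$.
\end{proof}

For small $p$, put
\[
e(p):=\big((1-\eps^2p^2)^{1/2},-\eps p\big),\qquad\sigma(p):=\frac{\e_1-e(p)}{\eps}=\Big(\frac{\eps p^2}{1+(1-\eps^2p^2)^{1/2}},\,p\Big).
\]
Both are holomorphic in $(\eps,p)$ near $0$. A \emph{model} with center $X\in\Sigma$ is a field
\[
U=P+V[A(X),\kappa,(1+a)e(p)](\cdot-X),\qquad\text{where $P$ is a jet at $X$ with }\cT P(X)=\sigma(p).
\]

\begin{lemma}\label{improve}
There are $\vartheta\in(0,1/4)$, $C$ and $\omega_0>0$ with the following property. Let $y$ be $\omega^3$-flat with $\omega\le\omega_0$, and let $r\le1$. Let $U$ be a model with $|X|\le30$ and $|\kappa|+|a|+|P|\le\omega^{1/2}$, such that $\|y-U\|_{X,r}\le\omega r^{7/4}$. Then there is a model $\hat U$, with center $\hat X\in X+\R\e_1$, such that $\|y-\hat U\|_{\hat X,\vartheta r}\le\omega(\vartheta r)^{7/4}$ and
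\[
r^{-1}|\hat X-X|+|\hat\kappa-\kappa|+|\hat a-a|+r^{-3/2}\|\hat P-P\|_{X,r}\le C\omega r^{1/4}.
\]
\end{lemma}

\begin{proof}
We consider any sequence of such configurations with $\omega\to0$, and prove the conclusion along a subsequence, with $\vartheta$ and $C$ independent of the sequence. We may assume that $A(X)$ converges.

Let $E:=\omega r^{1/4}$. Let $\bar y$ be the rescaling~\eqref{rescale} with $m=r^{3/2}$, and let $V$ be the profile in $U$. Then $\bar y$ solves~\eqref{NP} with $\ell=e:=e(p)\to\e_1$ and $\bar\eps=\eps r^{1/2}\le\omega E^2$. Its coefficient errors and its right-hand side are $O(\omega E^2)$. So the right-hand side in Lemma~\ref{energy} is $O(E^2)$. Hence $(\bar y-V)/E$ converges to some $w$ with $\|w\|_1\le1$, weakly in $H^1_{\rm loc}(\B_1)$ and strongly in $L^2_{\rm loc}$, together with its traces. Clearly $Lw=0$ and $T_3w=0$. Each boundary term in Lemma~\ref{energy} yields one more condition.
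\begin{itemize}
\item The component of $\bar y'$ orthogonal to $e$ is at most $(2|\bar y'|(|\bar y'|-e\cdot\bar y'))^{1/2}$, which is $O(\bar\eps^{1/2}E)$ in $L^1_{\rm loc}$. Hence $w_2=0$ on $\Sigma$.
\item On compact subsets of $\Sigma^+$, $e\cdot\cT'(\bar y-V)=(1-\lambda\cdot e)/\bar\eps+o(E)=o(E)$ in $L^1$. Hence $T_1w=0$ on $\Sigma^+$.
\item On compact subsets of $\Sigma^-$, $V'=0$ and $\bar y'=O(E^2)$ in $L^1$. Hence $w_1=0$ on $\Sigma^-$.
\end{itemize}
By Lemma~\ref{cutoff}, $w$ solves~\eqref{MP}. Lemma~\ref{decay} gives $J=P_J+c_1\partial_1W_0+c_2W_0+c_3W_1\in\cE$ such that $\|w-J\|_{2\vartheta}\le C\vartheta^{15/8}$, with coefficients bounded in terms of $\vartheta$. Define
\[
\hat X:=X-c_1rE\e_1,\quad\hat a:=a+c_2E,\quad\hat\kappa:=\kappa+c_3E,\quad\hat P:=P+r^{3/2}E\,P_J\Big(\frac{\cdot-X}{r}\Big)+x_3n,
\]
and $\hat p:=p+r^{1/2}E\,T_2P_J$. Since $TP_J\in\R\e_2$ and $\partial_p\sigma=\e_2+O(\eps)$, a constant vector $n=o(r^{1/2}E)$ ensures that $\cT\hat P(\hat X)=\sigma(\hat p)$. Moreover $e(\hat p)-e(p)$ and $A(\hat X)-A(X)$ are $o(E)$. The translated profiles are $C^1$ functions of their parameters, with values in $L^2(\B_1)$. Therefore $r^{-3/2}E^{-1}(\hat U-U)(X+r\,\cdot)\to J$, and
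\[
\|y-\hat U\|_{\hat X,\vartheta r}\le2^{3/2}\|y-\hat U\|_{X,2\vartheta r}\le\big(C\vartheta^{15/8}+o(1)\big)\omega r^{7/4}.
\]
It suffices to fix $\vartheta$ such that $C\vartheta^{1/8}\le1/2$.
\end{proof}

The same argument gives a criterion for sticking.

\begin{lemma}\label{stick}
For every $\Lambda$ there is $\eta>0$ with the following property. Let $y$ solve~\eqref{NP} in $\B_r(X)$ with $\delta(\cc)\le\Lambda$, and let $P$ be a jet at $X$ with $|P|\le\Lambda$. Assume that, for some $\mathsf m\in(0,1]$,
\[
|\ell-\eps\cT'P(X)|\le1-\eps\mathsf m,\qquad r\le\eta^2\mathsf m,\qquad\|y-P\|_{X,r}\le\eta\,\mathsf m\,r.
\]
Then $y'(X)=0$. If $y$ is $C^1$ near $X$, then also $|\lambda(X)|<1$.
\end{lemma}

\begin{proof}
Consider configurations with $|P|\le\Lambda+1$, $|\ell-\eps\cT'P(X)|\le1-\eps\mathsf m/2$ and $\|y-P\|_{X,r}\le Er$, where $r/E\to0$ and $E/\mathsf m\to0$. Let $w$ be the rescaling~\eqref{rescale} with $m=Er$. By~\eqref{sign}, $-\cT w\cdot w\ge\mathsf m|w'|/(2E)$. Testing with $\chi^2w$ shows that $w$ converges in $L^2_{\rm loc}$ to a solution of $Lw=0$, $w'=0=T_3w$. The limit is within $C\vartheta^2$ of its Taylor polynomial of degree one on $\B_\vartheta$. Hence, for a fixed small $\vartheta$, and when $r/E$ and $E/\mathsf m$ are small enough, there is a jet $\hat P$ with
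\[
\|y-\hat P\|_{X,\vartheta r}\le\vartheta^{3/2}Er,\qquad\|\hat P-P\|_{X,r}\le CEr.
\]
We iterate with $r_k=\vartheta^kr$ and $E_k=\vartheta^{k/2}\eta\mathsf m$. The total change of the jet is at most $C\eta\mathsf m$, so the assumptions persist if $\eta$ is small. The limit jet $P_\infty$ satisfies $\|y-P_\infty\|_{X,r_k}=O(r_k^{3/2})$ and $|\ell-\eps\cT'P_\infty(X)|<1$. Both claims follow, since $y$ is continuous.
\end{proof}

Let $\cQ^*:=\{x\in H\mid1/4<\rho<3,\ |x_2|<2\}$.

\begin{proposition}\label{flat}
Let $y$ be $\omega^3$-flat, with $\omega$ small. For $|s|<20$ there are models $U_s$, with centers $X(s)=(\gamma(s),s,0)$ and parameters $\kappa(s),a(s),p(s),P_s$, such that:
\begin{itemize}
\item[\rm(i)] $\|y-U_s\|_{X(s),r}\le C\omega r^{7/4}$ for $r\le50$;
\item[\rm(ii)] $\kappa=\partial_s\gamma$ and $\sup_s|P_s|+\|\gamma\|_{C^{1,1/4}}+\|a\|_{C^{1/4}}+\|p\|_{C^{3/4}}+\|s\mapsto\nabla P_s\|_{C^{3/4}}\le C\omega$;
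\item[\rm(iii)] $\|(y-U_s)(X(s)+r\,\cdot)\|_{H^2(\cQ^*)}\le C\omega^{1/2}r^{13/8}$ for $r\le10$;
\item[\rm(iv)] at $X(s)+d\e_1$, one has $y'=d^{3/2}\big((1+a(s))e(p(s))+O(\omega^{1/2}d^{1/8})\big)$ if $0<d<10$, and one has $y'=0$ and $|\lambda|<1$ if $-10<d<0$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Iterate Lemma~\ref{improve}, starting from $r=1$, $X=s\e_2$, $\kappa=a=0$ and $P=0$. The changes of the parameters form geometric series with sums $O(\omega)$, and $U_s$ is the limit model.

(ii) Let $|s-\bar s|\le1/2$ and $r:=|X(s)-X(\bar s)|$. By (i), $\|U_s-U_{\bar s}\|_{X(s),r}\le C\omega r^{7/4}$. After rescaling around $X(s)$, the profile of $U_{\bar s}$ is translated by $t\e_1$, where
\[
t:=r^{-1}\big(\gamma(\bar s)-\gamma(s)-\kappa(\bar s)(\bar s-s)\big)\in[-2,2].
\]
Since $W_0(\cdot-t\e_1)-W_0$ is affine only for $t=0$, the number $t$ is small when $\omega$ is small. The fields $\partial_1W_0$, $W_1$, $W[A,0]\e_1$ and $W[A,0]\e_2$ are independent modulo affine fields, as their traces show. Hence $(t,\kappa,\mathbf b,P)\mapsto P+V[A,\kappa,\mathbf b](\cdot-t\e_1)$ is bi-Lipschitz into $L^2(\B_1)$ for $(t,\kappa,\mathbf b)$ near $(0,0,\e_1)$. We obtain
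\[
|t|+|\kappa(s)-\kappa(\bar s)|+|a(s)-a(\bar s)|+r^{-3/2}\|P_s-P_{\bar s}\|_{X(s),r}\le C\omega r^{1/4}.
\]
In particular $r\le2|s-\bar s|$, and (ii) follows.

(iii) Let $\bar y$, $V$ and $E=\omega r^{1/4}$ be as in the proof of Lemma~\ref{improve}, for the model $U_s$. On $\B_4$, Lemmas~\ref{H2} and~\ref{energy} give $\|\bar y\|_{H^2}\le C$ and $\|\bar y-V\|_{H^1}\le CE$. Let $\chi$ be equal to $1$ on $\cQ^*$ and supported in the part of $\B_4$ where $\rho>1/8$, on which $V$ is smooth. Put
\[
\mathfrak b(v,w):=\int_HA^{jk}(X(s))\,\partial_kv\cdot\partial_j(\chi^2w),
\]
and let $\partial$ be $\partial_1$ or $\partial_2$. The inequality for difference quotients in the proof of Lemma~\ref{H2} gives $\mathfrak b(\partial\bar y,\partial\bar y)\le CE$. By~\eqref{profile}, $\mathfrak b(\partial V,\partial V)=\int_\Sigma\chi^2\,\partial TV\cdot\partial V=0$. A tangential integration by parts bounds both $\mathfrak b(\partial V,\partial(\bar y-V))$ and $\mathfrak b(\partial(\bar y-V),\partial V)$ by $C\|\bar y-V\|_{H^1}$. Thus $\mathfrak b(\partial(\bar y-V),\partial(\bar y-V))\le CE$. Coercivity and the equation yield $\|\bar y-V\|_{H^2(\cQ^*)}\le CE^{1/2}$.

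(iv) For $d>0$, use (iii) and the embedding $H^2\subset C^0$. For $d<0$, let $X:=X(s)+d\e_1$. Let $P$ be the Taylor polynomial of degree one of $U_s$ at $X$, corrected by $x_3n$ with $n=O(\omega^3|d|)$ to make it a jet. Then
\[
\e_1-\eps\cT'P(X)=e(p(s))-\eps T'V(d\e_1)+O(\eps\omega^3|d|).
\]
By~\eqref{profile} this has norm at most $1-\eps\mathsf m$, with $\mathsf m=c|d|^{1/2}$. By (iii), $\|y-P\|_{X,\vartheta|d|}\le C(\vartheta^2+\omega^{1/2})|d|^{3/2}$ for small $\vartheta$. Choosing $\vartheta$ small and then $\omega$ small, we can apply Lemma~\ref{stick}. So $y'=0$ on this side. There $y$ solves a linear elliptic problem and is smooth, and hence $|\lambda|<1$.
\end{proof}

By elliptic regularity, $y$ is also smooth on the slip side. The model $U_s$ is the only one centered on $\{x_2=s\}$ for which $\|y-U\|_{X,r}=O(r^{7/4})$.

\subsection{The friction law as an analytic equation}

\subsubsection{Straightening of the front}

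Fix $\alpha:=1/10$, $I:=(-10,10)$ and $\cO:=\{x\in H\mid x_2\in I,\ \rho<4\}$. Let $\cX$ be the Banach space of all
\[
\x=(\gamma,a,p,z)\in C^{1,\alpha}(I)\times C^\alpha(I)\times C^{1/2+\alpha}(I)\times H^2(\cO,\R^3)
\]
such that $z'=0$ on $\Sigma^-$ and
\[
[z]:=\sup_{s\in I,\ r>0}r^{-1-\alpha}\|\nabla^2z\|_{L^2(\cO\cap\B_r(s\e_2))}<\infty.
\]
We write $\|\x\|_{\rm in}$ for the same norm computed on $(-3,3)$ and on $\{|x_2|<3,\ \rho<2\}$. We also set $\|\x\|_{\rm w}:=\|\gamma\|_\infty+\|a\|_\infty+\|z\|_{L^2}$, which is a compact seminorm on $\cX$.

The \emph{cells} are the sets $s\e_2+r\cQ$ with $r\le2$, where $\cQ:=\{x\in H\mid1/2<\rho<2,\ |x_2|<1\}$. We put $F_{s,r}:=F(s\e_2+r\,\cdot)$. Summing a geometric series shows that bounds on cells and on balls are equivalent in the definition of $[z]$. By Campanato's argument, $z$ has an affine Taylor polynomial $\Pi_s$ at $s\e_2$, with
\begin{equation}\label{taylor}
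\|(z-\Pi_s)_{s,r}\|_{H^2(\cQ)}\le C[z]\,r^{3/2+\alpha},\qquad\Pi_s'=0\text{ on }\Sigma,\qquad(s\mapsto\nabla\Pi_s)\in C^{1/2+\alpha}.
\end{equation}
We write $\partial_1\Pi_s=q(s)\e_3$ and $\kappa:=\partial_s\gamma$.

Fix an even mollifier $\phi$ supported in $(-1,1)$, and a cut-off function $\zeta$ supported in $[0,1)$ and equal to $1$ near $0$. We extend a function $c$ of one variable by
\[
\tilde c(x)=\tilde c(x_2,\rho):=\zeta(\rho)\int c(x_2+\rho t)\phi(t)\,dt.
\]
For $c\in C^\beta$, $0<\beta<1$, we have in every $C^k(\overline\cQ)$
\begin{equation}\label{ext}
\tilde c_{s,r}=c(s)+O(r^\beta),\qquad\tilde\gamma_{s,r}=\gamma(s)+r\kappa(s)x_2+O(r^{1+\alpha}).
\end{equation}
For small $\gamma$, the map $\Phi(x):=x+\tilde\gamma(x)\e_1$ is a $C^1$ diffeomorphism. It transforms $\partial_j$ into $\partial_j^\gamma:=\partial_j-(1+\partial_1\tilde\gamma)^{-1}\partial_j\tilde\gamma\,\partial_1$.

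For the moment we regard the transported data $\hat\cc=(\hat A,\hat B,\hat f)$ as an independent variable, with $\hat A$ symmetric, in the space normed by $\sup_\cO(|\hat\cc|+|\nabla\hat\cc|+\rho|\nabla^2\hat\cc|)$. Let $\cL^\gamma$ and $\cT^\gamma$ be the operators with these coefficients and with the derivatives $\partial^\gamma_j$. We look for $y\circ\Phi$ in the form $v=v^\flat+v^\sharp$, where
\begin{equation}\label{ansatz}
v^\flat:=z+b\,\e_3,\qquad b:=-\int_\rho^\infty\tilde q\,\partial_\varrho\tilde\gamma\,(x_2,\varrho)\,d\varrho,\qquad v^\sharp:=(1+\tilde a)\,W[\hat A,\tilde\kappa](x_1,x_3)\,e(\tilde p).
\end{equation}
The paraproduct $b$ carries the roughness that $\Phi$ creates in the normal displacement.

We show below that $\cT^\gamma v^\flat$ has a limit value $\tau(s)$ on the axis. Put $\theta:=v'/(v'\cdot v')^{1/2}$ on $\Sigma^+$. Let $\varsigma$ be the second component of $\frac32x_1^{1/2}(1+\tilde a)(\Im M)e(\tilde p)$, where $M$ is evaluated at $\hat A$ and $\xi=(1,-\tilde\kappa)$. Define
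\begin{gather*}
N_0:=\cL^\gamma v-\hat f,\qquad N_1:=\tau-\sigma(p),\qquad\Theta:=\cT^\gamma v-\sigma(\tilde p)-\tilde N_1,\qquad N_2:=\Theta_3\ \text{ on }\Sigma^\pm,\\
N_3:=\Theta'\cdot(\theta+e(\tilde p)),\qquad N_4:=\theta_2-e_2(\tilde p)+\eps\varsigma,\qquad N_5:=\Theta_2-\varsigma\qquad\text{on }\Sigma^+.
\end{gather*}
Let $\cY^k_\mu$ be the space normed by $\sup_{|s|\le5,\,r\le2}r^{-\mu}\|F_{s,r}\|_{H^k}$, on the cells or on their faces in $\Sigma$. The map $N=(N_0,\dots,N_5)$ is considered with values in
\[
\cY:=\cY^0_{\alpha-1/2}\times C^{1/2+\alpha}(-8,8)\times\cY^{1/2}_{1/2+\alpha}\times\cY^{1/2}_{1/2+\alpha}\times\cY^{3/2}_{\alpha}\times\cY^{1/2}_{1/2+\alpha}.
\]
Only the sum $N_4+\eps N_5$ will vanish on solutions. We therefore let $\cY_\eps$ be the quotient of $\cY$ by the closed subspace $\{(0,0,0,0,F_4,F_5)\mid F_4+\eps F_5=0\}$. When $N_1=0$, the residual $\mathcal R:=(\cT^\gamma v)'-(\e_1-\theta)/\eps$ of the friction law satisfies
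\begin{equation}\label{residual}
N_3=\mathcal R\cdot(\theta+e(\tilde p)),\qquad N_4+\eps N_5=\eps\mathcal R_2.
\end{equation}

\begin{lemma}\label{holo}
The map $(\x,\hat\cc,\eps)\mapsto N\in\cY$ is holomorphic and bounded on a complex neighborhood of every \emph{base point} $(0,(A,0,0),0)$, uniformly for constant $A\in\cK$. The same holds for $v\in H^1(\cO\cap\{|x_2|<5\})$, and for the values of $v^\flat$ and $\partial^\gamma_jv^\flat$ on the axis.
\end{lemma}

\begin{proof}
We extend $W$ and $\Im M$ holomorphically in $(A,\kappa)$, which preserves the identities they satisfy. On each cell, the expressions above are holomorphic. Indeed, in dimension two $H^{3/2}$ is an algebra that multiplies $H^{1/2}$. It therefore suffices to prove bounds that are uniform with respect to the cell.

Fix a cell with parameters $(s,r)$. We have $b-q(s)\tilde\gamma=-\int_\rho^\infty(\tilde q-q(s))\,\partial_\varrho\tilde\gamma\,d\varrho$. By~\eqref{ext}, the derivatives of order $k$ of the integrand are $O(\varrho^{1/2+2\alpha-k})$. Hence $b-q(s)\tilde\gamma$ is bounded in $C^1$, and
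\begin{equation}\label{para}
\nabla^2(b-q(s)\tilde\gamma)=O(r^{2\alpha-1/2}),\qquad\partial_1(b-q(s)\tilde\gamma)=O(r^{1/2+2\alpha}).
\end{equation}
Write $v^\flat=q(s)(x_1+\tilde\gamma)\e_3+\bar z$. The first term is annihilated by $\partial_j^\gamma\partial_k^\gamma$. In quadratic mean on the cell, $\nabla^2\bar z=O(r^{\alpha-1/2})$ and $\partial_1\bar z=O(r^{1/2+\alpha})$. Therefore, in the same sense,
\[
|\partial_j^\gamma\partial_k^\gamma v^\flat|\le C\big(|\nabla^2\bar z|+|\partial_1\bar z|\,|\nabla^2\tilde\gamma|\big)=O(r^{\alpha-1/2}).
\]
By Poincar\'e's inequality on chains of cells, the means of $\partial_j^\gamma v^\flat$ converge as $r\to0$, and the limits are $C^{1/2+\alpha}$ in $s$. So $\tau$ is well defined in $C^{1/2+\alpha}$, and $(\cT^\gamma v^\flat)_{s,r}=\tau(s)+O(r^{1/2+\alpha})$ in $H^1(\cQ)$.

Next, \eqref{ext} allows us to freeze at $s$ all the parameters in $v^\sharp$ and $\partial_j^\gamma$, with a relative error $O(r^\alpha)$. The frozen field is the profile $V[\hat A(s\e_2),\kappa(s),(1+a(s))e]$, with $e=e(p(s))$, written in sheared variables. Since $LV=0$, we get $N_0\in\cY^0_{\alpha-1/2}$. Moreover, using~\eqref{taylor} for $z'$,
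\[
\Theta_{s,r}=r^{1/2}TV+O(r^{1/2+\alpha})\ \text{ in }H^{1/2},\qquad\theta_{s,r}=e+O(r^\alpha)\ \text{ in }H^{3/2}.
\]
By~\eqref{profile}, $T_3V=0$, and on $\Sigma^+$ we have $e\cdot T'V=0$ and $\varsigma_{s,r}=r^{1/2}T_2V+O(r^{1/2+\alpha})$. This gives the bounds for $N_2,\dots,N_5$.
\end{proof}

For given data $\cc$ and $\eps>0$, we now set
\[
F(\x):=N(\x,\cc\circ\Phi,\eps)\in\cY_\eps.
\]

\begin{lemma}\label{represent}
Let $y$ be $\omega^3$-flat, with $\omega$ small, and let $\gamma,a,p$ be given by Proposition~\ref{flat}. There is $z$ such that $\x=(\gamma,a,p,z)$ satisfies $\|\x\|_\cX\le C\omega^{1/2}$, $v=y\circ\Phi$ and $F(\x)=0$. For fixed $\eps$, the element $\x\in\cX$ depends continuously on $(y,\cc)\in L^2\times C^3$.
\end{lemma}

\begin{proof}
Define $b$ by~\eqref{ansatz} with $q(s)\e_3:=\partial_1P_s$, and set $z:=y\circ\Phi-b\e_3-v^\sharp$. Then $z'=0$ on $\Sigma^-$ by Proposition~\ref{flat}(iv). Since $P_s\circ\Phi=P_s+q(s)\tilde\gamma\e_3$,
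\[
z-P_s=(y-U_s)\circ\Phi+\big((U_s-P_s)\circ\Phi-v^\sharp\big)-(b-q(s)\tilde\gamma)\e_3.
\]
The map $\Phi$ sends the cell $(s,r)$ into $X(s)+r\cQ^*$. We estimate the three terms by Proposition~\ref{flat}(iii), by~\eqref{ext} with the exponents of Proposition~\ref{flat}(ii), and by~\eqref{para}. In quadratic mean on the cell,
\begin{equation}\label{better}
\nabla^2z=O(\omega^{1/2}r^{1/8-1/2}),\qquad\partial_1z-q(s)\e_3=O(r^{5/8}).
\end{equation}
So $\x\in\cX$, with the stated bound, and the two definitions of $q$ agree. The value of $\partial_j^\gamma v^\flat$ on the axis is $\partial_jP_s$, whence $N_1=0$. The other equations follow from~\eqref{NP} and~\eqref{residual}.

Along a convergent sequence $(y,\cc)$, the functions $\gamma,a,p,q$ converge in the required norms. This follows from Proposition~\ref{flat}(ii), whose exponents are larger, and from the uniqueness of the models. On the cells with $r\ge r_0$, $z$ converges in $H^2$, because the solutions are bounded in $H^3$ away from the front. By~\eqref{better}, the other cells contribute $O(r_0^{1/8-\alpha})$.
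\end{proof}

We say that $\x$ \emph{represents} $y$.

\subsubsection{The linearized equation}

\begin{proposition}\label{apriori}
For every $\eta>0$ there are $\delta>0$ and $C$ such that, if $\x$ represents a $\delta$-flat solution, then
\[
\|\dot\x\|_{\rm in}\le\eta\|\dot\x\|_\cX+C\big(\|DF(\x)\dot\x\|_{\cY_\eps}+\|\dot\x\|_{\rm w}\big),\qquad\forall\dot\x\in\cX.
\]
\end{proposition}

\begin{proof}
Otherwise there is a sequence with $\delta\to0$, $\|\dot\x\|_\cX=1$ and $\|\dot\x\|_{\rm in}\ge\eta$, along which the last two norms tend to $0$. The differential of $\gamma\mapsto\cc\circ\Phi$ is $O(\delta)$. By Lemmas~\ref{holo} and~\ref{represent}, we may thus replace $DF(\x)$ by the differential of $N$ at a fixed base point, followed by the projection onto $\cY_\eps$.

\emph{Step 1: the differential at a base point.} Write $\dot\x=(\gamma,a,p,z)$ and introduce the good unknown
\begin{equation}\label{good}
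w:=z+\tilde aW_0+\tilde\kappa\,\partial_\kappa W[A,0]\e_1-\tilde\gamma\,\partial_1W_0.
\end{equation}
The term $b$ is bilinear and does not contribute. The variation of $\partial^\gamma_jv$ is $\partial_jw+\tilde\gamma\,\partial_1\partial_jW_0$. With $T'W_0=c\,x_1^{1/2}\e_2$ on $\Sigma^+$, we find
\begin{gather*}
\dot N_0=Lw,\qquad\dot N_1=T\Pi_s-p\,\e_2,\qquad\dot N_2=T_3w-\widetilde{T_3\Pi},\qquad\dot N_3=2\big(T_1w-\widetilde{T_1\Pi}\big)+c\,z_2/x_1,\\
\dot N_4=x_1^{-3/2}z_2,\qquad\dot N_5=T_2z-\widetilde{T_2\Pi}+\mathcal G.
\end{gather*}
Here $\mathcal G$ depends only on $(\gamma,a)$, and $\mathcal G_{s,r}=O(r^{1/2+\alpha})$ in every $C^k$, as in the proof of Lemma~\ref{holo}. By assumption $\dot N_0,\dots,\dot N_3\to0$, and $\dot N_4+\eps\dot N_5=F_4+\eps F_5$ with $F_4\to0$ in $\cY^{3/2}_\alpha$ and $F_5\to0$ in $\cY^{1/2}_{1/2+\alpha}$.

\emph{Step 2: choice of a scale.} The equation for $\dot N_1$ bounds $p$ in terms of $z$, and $\|\dot\x\|_{\rm w}\to0$. So there are $|s|\le3$ and $r\le1$ for which one of the following stays bounded away from zero: the $\alpha$-H\"older quotient of $\kappa$ or of $a$ between $s$ and $s+r$, or the number $r^{-1-\alpha}\|\nabla^2z\|_{L^2(s\e_2+r\cQ)}$. Assume first that $r\to0$, and set
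\[
\gamma^*(t):=\frac{\gamma(s+rt)-\gamma(s)-rt\kappa(s)}{r^{1+\alpha}},\qquad a^*(t):=\frac{a(s+rt)-a(s)}{r^\alpha},\qquad z^*:=\frac{(z-\Pi_s)_{s,r}}{r^{3/2+\alpha}}.
\]
These converge locally in $C^1$, in $C^0$ and weakly in $H^2$, respectively. Let $w^*$ be defined from them by~\eqref{good}, with $\zeta\equiv1$. Since $\phi$ is even, we have on bounded sets
\[
r^{3/2+\alpha}w^*=(w-\Pi_s)_{s,r}-\big(a(s)W_0+\kappa(s)W_1-\gamma(s)\partial_1W_0\big)(r\,\cdot).
\]
Recall that $T_1\Pi$ and $T_3\Pi$ are components of $\dot N_1$. Locally away from the axis, we obtain
\begin{equation}\label{limits}
\begin{gathered}
Lw^*\to0\text{ in }L^2,\qquad T_3w^*\to0\text{ in }H^{1/2}(\Sigma^\pm),\qquad2T_1w^*+c\,z_2^*/x_1\to0\text{ in }H^{1/2}(\Sigma^+),\\
z_2^*+\eps r^{1/2}x_1^{3/2}\big(T_2z^*-F_5^*\big)\to0\text{ in }H^{3/2}(\Sigma^+),
\end{gathered}
\end{equation}
where $F_5^*:=r^{-1/2-\alpha}(F_5)_{s,r}\to0$ in $H^{1/2}$. The smooth terms of $\dot N_5$ do not appear because they are multiplied by $\eps r^{1/2}\to0$.

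\emph{Step 3: the limit vanishes.} The fields $w^*$ are bounded in $H^1_{\rm loc}$, and $w_2^*=z_2^*$ on $\Sigma$. By~\eqref{limits} and Lemma~\ref{cutoff}, their limit solves~\eqref{MP}. Its norm $\|\cdot\|_R$ is at most $CR^{3/2+\alpha}$ for \emph{all} $R>0$, so it vanishes by Proposition~\ref{liouville}. On $\Sigma^+$ the limits therefore satisfy
\[
z_1^*+\tilde a^*x_1^{3/2}-\tfrac32\tilde\gamma^*x_1^{1/2}=0,\qquad z_1^*=O(x_1^{3/2+\alpha}).
\]
Letting $x_1\to0$ shows that the limit of $\gamma^*$ vanishes, then that of $a^*$, and hence that of $z^*$. This excludes the two H\"older quotients.

\emph{Step 4: strong convergence.} Now $z^*\to0$ in $H^1_{\rm loc}$, and $w^*-z^*\to0$ in $C^k_{\rm loc}$ away from the axis. We apply to~\eqref{limits} the classical elliptic estimates in the interior and near $\Sigma^-$, and Lemma~\ref{robin} near $\Sigma^+$. They give $z^*\to0$ in $H^2(\cQ)$, which is a contradiction.

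If $r$ does not tend to $0$, we neither rescale nor subtract. Then $\|\dot\x\|_{\rm w}\to0$ gives the conclusion of Step 3 by interpolation, and Step 4 is unchanged.
\end{proof}

\begin{lemma}\label{kernel}
Let $\x$ represent a sufficiently flat solution $y$, and assume that $DF(\x)\dot\x=0$. Let $\dot v$ and $\dot\Phi$ be the corresponding variations, and set $w:=(\dot v-(\nabla y\circ\Phi)\dot\Phi)\circ\Phi^{-1}$. On $\cO\cap\{|x_2|<5\}$, the field $w$ is in $H^1$, is $H^2$ away from the front, and satisfies
\begin{equation}\label{lin}
\cL w=0,\quad\cT_3w=0,\quad w'=0\text{ on the stick side},\quad\eps\cT'w=-\frac{w'-(w'\cdot\lambda)\lambda}{|y'|}\text{ on the slip side}.
\end{equation}
If $w=0$, then $\dot\x$ vanishes for $|x_2|<3$.
\end{lemma}

\begin{proof}
The field $w$ is the variation of $v\circ\Phi^{-1}$. Its regularity follows from Lemma~\ref{holo}, since $y$ is in $H^2$ and is smooth away from the front. As $N_1$ and its variation vanish, we can differentiate~\eqref{residual}, and this gives~\eqref{lin}.

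Assume that $w=0$. On $\Sigma^+$ we have $v'=z'+x_1^{3/2}(1+\tilde a)e(\tilde p)$. Thus $\dot v'=O(x_1^{3/2})$, whereas $\partial_1y'\circ\Phi$ is of size $x_1^{1/2}$ in mean on each cell. Hence $\dot\gamma=0$. The terms of order $x_1^{3/2}$ then show that $(1+a)e(p)$ has zero variation, so $\dot a=\dot p=0$. Consequently $\dot z=-\dot b\e_3$ for $|x_2|<4$. Since $\partial_1b=\tilde q\,\partial_1\tilde\gamma$, the derivative $\partial_1\dot b$ vanishes on the axis. So $\dot q=0$, and finally $\dot b=0$ and $\dot z=0$ for $|x_2|<3$.
\end{proof}

\subsection{Regularity of the stick-slip front}

\begin{theorem}\label{main}
Let $u$ solve~\eqref{TP}, and let $x_0$ be a regular point near which $\Gamma,\mathrm A,f,g,h$ are of class $\Cs$. In a neighborhood of $x_0$, the stick-slip front is a curve of class $\Cs$ through $x_0$, and all its points are regular. On one side of it, $u_\tau=0$ and $|\sigma_\tau(u)|<g$. On the other side~\eqref{expansion} holds, with $\mathsf a>0$ and $\mathsf e$ of class $\Cs$ along the front. In particular $\ord(x_0)=3/2$.
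\end{theorem}

\begin{proof}
By Proposition~\ref{blowup} we may assume that $y$ is $\delta$-flat, with $\delta$ as small as we wish. Proposition~\ref{flat} describes the two sides. Moreover $\gamma(0)=0$, because $\ord(x_0)$ is positive and finite. It remains to show that $\gamma,a,p$ and $P_s$ are of class $\Cs$ near $s=0$.

Let $\chi_1\in C_c^\infty(-1,1)$ be equal to $1$ near $0$. Let $\chi_2$ be smooth, equal to $1$ on $[0,5/4]$ and to $0$ on $[3/2,\infty)$. For small $t$, set
\begin{equation}\label{trick}
\Psi_t(x):=x+t\chi_1(x_2)\chi_2(\rho)\e_2.
\end{equation}
Since $\Psi_t$ preserves $x_3$, the field $y\circ\Psi_t$ solves~\eqref{NP} with the same $\eps$ and with new data $\cc_t$. It is $\delta$-flat for small $t$. Let $\x_t$ represent it, and let $F_t$ be the associated map. By Lemma~\ref{represent}, $F_t(\x_t)=0$ and $\x_t\to\x_0$.

The map $(\gamma,t)\mapsto\cc_t\circ\Phi$ is of class $\Cs$. Indeed $\Phi$ moves only the points with $\rho<1$, in the direction $\e_1$, and in the analytic case $\cc_t$ is holomorphic in $(x_1,t)$ near these points, with bounded derivatives in $x$. By Lemma~\ref{holo}, $(\x,t)\mapsto F_t(\x)$ is of class $\Cs$.

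The difference $\x_t-\x_0$ lies in the closed subspace $\cX_c$ of the elements supported in $\{|x_2|\le2,\ \rho\le3/2\}$. On this subspace $\|\cdot\|_\cX\le C_0\|\cdot\|_{\rm in}$, with an absolute constant $C_0$. Proposition~\ref{apriori} with $\eta=1/(2C_0)$ gives
\[
\|\dot\x\|_\cX\le C\big(\|DF_0(\x_0)\dot\x\|_{\cY_\eps}+\|\dot\x\|_{\rm w}\big),\qquad\forall\dot\x\in\cX_c.
\]
Let $\dot\x\in\cX_c$ be in the kernel. The field $w$ of Lemma~\ref{kernel} has compact support, and $\cT w\cdot w\le0$ by~\eqref{lin}. We test with $\chi_kw$, where $\chi_k$ is given by Lemma~\ref{cutoff}. For small $\delta$, coercivity gives $w=0$, and hence $\dot\x=0$.

By Lemma~\ref{ift}, $t\mapsto\x_t$ is of class $\Cs$. Near the origin $\Psi_t$ is the translation by $t\e_2$. The model of $y\circ\Psi_t$ at $s=0$ is therefore the translate of $U_t$. Its parameters are analytic functions of $\x_t$ by Lemma~\ref{holo}, which completes the proof.
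\end{proof}

\begin{remark}
Definition~\ref{regular} is used only to obtain flatness. For every material, the conclusion holds wherever the solution is sufficiently flat at one scale. We make no claim at points of order at most $1$ or at least $2$.
\end{remark}

\section{Application to sensitivity analysis and optimal control}\label{sec3}

In this section $\Gamma$ and $\mathrm A$ are of class $\Cs$, and $\GD$ and $\GN$ are unions of connected components of $\Gamma$. Let $(f_t,g_t,h_t)$, for $t$ near $0$ in $\R^n$, be jointly of class $\Cs$ in $t$ and in the space variable, up to the boundary, with $g_t>0$. We denote by $u_t$ the solution of~\eqref{TP}, by $S_t$ its slip zone and by $\cF_t$ its front.

\begin{definition}[Regular configuration]
A point of $\GN$ is \emph{strictly sticking} if $u_\tau=0$ and $|\sigma_\tau(u)|<g$ in a neighborhood of it. A solution is a \emph{regular configuration} if every point of $\GN$ is in the slip zone, is strictly sticking, or is regular.
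\end{definition}

By Theorem~\ref{main} and compactness, the front of a regular configuration is a finite union of disjoint closed curves of class $\Cs$.

\subsection{Dependence of the front and of the displacement on the data}

A dot denotes the derivative at $t=0$ in a fixed direction. On $S_0$ we put $\theta_0:=u_{0\tau}/|u_{0\tau}|$ and $w^\perp:=w_\tau-(w_\tau\cdot\theta_0)\theta_0$. For a regular configuration, the tangential Signorini problem of~\cite{BCJ} reduces to
\begin{equation}\tag{DP}\label{DP}
\left\{\begin{array}{rcll}
-\mathrm{div}(\mathrm{Ae}(w))&=&\dot f&\text{in }\Omega,\\
w&=&0&\text{on }\GD,\\
\sigma_{\mathrm n}(w)&=&\dot h&\text{on }\GN\setminus\cF_0,\\
w_\tau&=&0&\text{on }\GN\setminus\overline{S_0},\\
\sigma_\tau(w)+g_0|u_{0\tau}|^{-1}w^\perp&=&-\dot g\,\theta_0&\text{on }S_0.
\end{array}\right.
\end{equation}
By a solution we mean a field $w\in H^1(\Omega,\R^3)$ which is $H^2$ away from $\cF_0$. Testing with $\chi_kw$ (Lemma~\ref{cutoff}) and using monotone convergence, we obtain
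\begin{equation}\label{identity}
\int_\Omega\mathrm{Ae}(w):\mathrm e(w)+\int_{S_0}\frac{g_0}{|u_{0\tau}|}|w^\perp|^2=\int_\Omega\dot f\cdot w+\int_{\GN}\dot h\,w_{\mathrm n}-\int_{S_0}\dot g\,\theta_0\cdot w_\tau.
\end{equation}
In particular \eqref{DP} has at most one solution.

\begin{theorem}\label{sens}
Assume that $u_0$ is a regular configuration. Then so is $u_t$ for small $t$, and the following hold.
\begin{itemize}
\item[\rm(i)] The front $\cF_t$ is the normal graph in $\Gamma$ of a function $\gamma_t$ on $\cF_0$, counted positively towards $S_0$. The map $(t,s)\mapsto\gamma_t(s)$ is of class $\Cs$.
\item[\rm(ii)] There are $C^1$ diffeomorphisms $\Phi_t$ of $\overline\Omega$, with $\Phi_0=\mathrm{id}$ and $\Phi_t(S_0)=S_t$, such that $t\mapsto(\Phi_t,u_t\circ\Phi_t)\in C^1(\overline\Omega)\times H^1(\Omega)$ is of class $\Cs$. They can be taken equal to the identity outside any given neighborhood of $\cF_0$.
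\item[\rm(iii)] The map $t\mapsto u_t\in H^1(\Omega)$ is differentiable at $0$, and $\dot u$ is the solution of~\eqref{DP}. There is a function $\mathsf k$ of class $\Cs$ on $\cF_0$ such that
\[
\int_{S_0\cap\{d<r\}}\big|\dot u_\tau-\mathsf k\,d^{1/2}\mathsf e\big|^2=o(r^2)\quad\text{as }r\to0,\qquad\text{and}\qquad\dot\gamma=-\frac{2\,\mathsf k}{3\,\mathsf a}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
We write the proof for a connected front. Several curves are handled with one tube for each.

\emph{Step 1: normal form in a tube.} Near $\cF_0$ we use as coordinates the signed geodesic distance $x_1$ to $\cF_0$, the arclength $x_2$, which is periodic, and the distance $x_3$ to $\Gamma$. We choose a frame of class $\Cs$ whose first vector equals $\mathsf e$ on $\cF_0$, and we divide the components of $u_t$ by $\mathsf a(x_2)$.

By the proof of Theorem~\ref{main}, the Taylor polynomials of degree one of $u_0$ along $\cF_0$ are of class $\Cs$. Hence we can subtract a field of class $\Cs$ of the form $(c_0(x_2)+c_1(x_2)x_1)\e_3+x_3n_t(x_1,x_2)$ so that the remainder $y_t$ solves~\eqref{NP} with $\ell=\e_1$, and $y_0$ has zero Taylor polynomials on the axis. By Proposition~\ref{flat}(i), $r^{-3/2}y_0(s\e_2+r\,\cdot)$ converges in $L^2_{\rm loc}$, uniformly in $s$, to a solution of the frozen system which is homogeneous of degree $3/2$. It has zero normal traction and tangential trace $(x_1)_+^{3/2}\e_1$. By~\eqref{stickL}, it is the profile $W_0$ of $A(s\e_2)$.

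Since $u_t\to u_0$ in $H^1$, one fixed rescaling makes $y_t$ $\delta$-flat around every point of the axis, for all small $t$. Here $\delta$ is as small as we wish. Lemma~\ref{represent} provides periodic elements $\x_t=(\gamma_t,a_t,p_t,z_t)$ on the tube $\{\rho<4\}$, with $\gamma_0=0$.

\emph{Step 2: the exterior region.} Let $\Omega^{\rm ex}:=\Omega\setminus\{\rho\le3/2\}$. By Lemma~\ref{H2}, $u_t\to u_0$ uniformly on $\GN$. So the points of $S_0\cap\overline{\Omega^{\rm ex}}$ keep slipping for small $t$. At the other points of $\GN\cap\overline{\Omega^{\rm ex}}$, and on a neighborhood of them, we apply Lemma~\ref{stick}. We take a fixed small radius and the Taylor polynomial of $u_0$, corrected by $O(|t|)$ to make it a jet. These points remain strictly sticking. Together with Proposition~\ref{flat}, this shows that $u_t$ is a regular configuration. By elliptic regularity, $u_t\to u_0$ in $H^2(\Omega^{\rm ex})$.

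\emph{Step 3: a global equation.} The unknown is a pair $(\x,u^{\rm ex})$. Here $\x$ is a periodic element on the tube, and $u^{\rm ex}\in H^2(\Omega^{\rm ex})$ vanishes on $\GD$ and has zero tangential trace outside $S_0$. We cover the tube by finitely many translates of $\cO$, spaced by at most $1$. Let $\mathbf F_t(\x,u^{\rm ex})$ consist of:
\begin{itemize}
\item the maps $F_t(\x)\in\cY_\eps$ of these translates;
\item the residuals of $u^{\rm ex}$ in the equilibrium equation, in $L^2$, and in the conditions $\sigma_{\mathrm n}=h_t$ on $\GN$ and $\sigma_\tau=-g_tu_\tau/|u_\tau|$ on $S_0$, in $H^{1/2}$;
\item the difference, in $H^2(\{3/2<\rho<4\})$, between $u^{\rm ex}$ and the displacement defined by~\eqref{ansatz}.
\end{itemize}
This map is of class $\Cs$. It vanishes at $(\x_t,u_t)$, and this pair is continuous at $t=0$.

Consider its differential at $t=0$. Classical elliptic estimates bound $\dot u^{\rm ex}$ in $H^2$ outside $\{\rho\le7/4\}$ by the linearized residuals and by $\|\dot u^{\rm ex}\|_{L^2}$. The third component then bounds $\dot z$ in $H^2(\{7/4<\rho<4\})$. On each translate, $\|\dot\x\|_\cX$ is at most an absolute constant $C_0$ times the sum of this norm and of the largest of the norms $\|\dot\x\|_{\rm in}$. We apply Proposition~\ref{apriori} with $\eta=1/(2C_0)$, which fixes $\delta$ in Step 1, and we use the third component once more. We obtain
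\[
\|(\dot\x,\dot u^{\rm ex})\|\le C\big(\|D\mathbf F_0(\dot\x,\dot u^{\rm ex})\|+\|\dot\x\|_{\rm w}+\|\dot u^{\rm ex}\|_{L^2}\big).
\]
For an element of the kernel, the field $w$ of Lemma~\ref{kernel} and $\dot u^{\rm ex}$ glue to a solution of~\eqref{DP} with zero data. It vanishes by~\eqref{identity}, so the kernel is trivial by Lemma~\ref{kernel}. By Lemma~\ref{ift}, $t\mapsto(\x_t,u_t|_{\Omega^{\rm ex}})$ is of class $\Cs$. With Lemma~\ref{holo}, this proves (ii).

\emph{Step 4: joint regularity.} Fix $s_0$. We compose $y_t$ with the diffeomorphism~\eqref{trick} centered at $s_0\e_2$, with a new parameter $\bar t$. This does not affect $\Omega^{\rm ex}$, and Step 3 applies with the parameter $(t,\bar t)$. The value at $s_0$ of the new graph is $\gamma_t(s_0+\bar t)$. This proves (i).

\emph{Step 5: the first derivative.} Since $u_0\in H^2(\Omega)$, (ii) shows that $u_t=(u_t\circ\Phi_t)\circ\Phi_t^{-1}$ is differentiable at $0$ in $H^1$. The tube can be taken arbitrarily thin, and differentiating the equations in $\Omega^{\rm ex}$ gives~\eqref{DP}. In the tube, $\dot y=\dot v-(\nabla y_0)\dot\Phi$. By~\eqref{taylor}, \eqref{ext} and~\eqref{ansatz},
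\[
\dot y'=-\tfrac32\dot\gamma(x_2)\,x_1^{1/2}\e_1+O(x_1^{1/2+\alpha})
\]
in quadratic mean on the faces of the cells in $\Sigma^+$. In the original variables, this is (iii).
\end{proof}

\begin{remark}
Regular configurations with a nonempty front exist. Let $\mathrm A$ be constant and isotropic, let $g=1$, and let $\GN$ contain a flat neighborhood of the closed unit disc of $\Sigma$. Consider the half-space solution with tangential trace $(1-|x|^2)_+^{3/2}\e_1$ and zero normal traction. The entries of $M$ are even, so they are superpositions of one-dimensional symbols $|\xi\cdot\xi_0|$. In one dimension,
\[
|D|(1-t^2)_+^{3/2}=\tfrac32-3t^2+3|t|(t^2-1)_+^{1/2}.
\]
The tangential traction is therefore $Q(x)+3(|x|^2-1)_+^{1/2}M(x)\e_1+O((|x|^2-1)_+)$, for a polynomial $Q$. Add a field $x_3n$ with traction $-\e_1-Q$. As $M_{11}>0$, the friction law holds near the disc, with strict sticking just outside it. Cut the field off, and correct it by another term $x_3n$ so that its shear stress is simply multiplied by the cut-off function. The corresponding $f$ and $h$ are smooth. Steps 1 and 2 use only the $C^3$ closeness of the normalized data and the $L^2$ closeness of the solutions. Approximating $\Gamma$, $f$ and $h$ thus gives analytic examples as well.
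\end{remark}

\subsection{Regularity of the cost functional}

For fixed $f$ and $h$, and for $\beta>0$, the optimal control problem of~\cite{BCJ} consists in minimizing
\[
\mathcal J(g):=\frac12\int_\Omega\mathrm{Ae}(u(g)):\mathrm e(u(g))+\frac\beta2\int_{\GN}g^2
\]
over a convex set of thresholds.

\begin{corollary}
If $u(g_0)$ is a regular configuration, then $t\mapsto\mathcal J(g_t)$ is of class $\Cs$ near $0$ for every family $(g_t)$ of class $\Cs$. For $g_t=g_0+t\dot g$,
\[
\frac{d^2}{dt^2}\mathcal J(g_t)\Big|_{t=0}=\int_\Omega\mathrm{Ae}(\dot u):\mathrm e(\dot u)+\int_{S_0}\frac{g_0}{|u_{0\tau}|}|\dot u^\perp|^2+\beta\int_{\GN}\dot g^2.
\]
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{sens}(ii), by the change of variables $\Phi_t$. The first term of $\mathcal J$ is the opposite of the minimal energy of~\eqref{TP}. Comparing the minimizers $u_t$, which are continuous in $t$, gives $\frac d{dt}\mathcal J(g_t)=\int_{\GN}\dot g(\beta g_t-|u_{t\tau}|)$, which is the gradient found in~\cite{BCJ}. Since $\dot u_\tau=0$ outside $S_0$, the derivative of this expression at $0$ is $\beta\int_{\GN}\dot g^2-\int_{S_0}\dot g\,\theta_0\cdot\dot u_\tau$. We conclude by~\eqref{identity}.
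\end{proof}

\appendix
\section{Auxiliary results from functional analysis and elliptic theory}\label{app}

\subsection{Functional analysis}

\begin{lemma}\label{select}
Let $\mathcal P$ be a finite-dimensional space of fields such that $\|J\|_{Rr}\le C_0R^{\mu_0}\|J\|_r$ for $J\in\mathcal P$ and $R\ge1$, and let $\mu>\mu_0$. Given $w\in L^2(\B_1)$, set $D(r):=\min_{J\in\mathcal P}\|w-J\|_r$. If $r$ maximizes $r^{-\mu}D(r)$ on an interval $[r_0,1]$, and if $J$ attains $D(r)$, then $\|w-J\|_{Rr}\le CR^\mu D(r)$ for $1\le R\le1/r$.
\end{lemma}

\begin{proof}
The minimizers at the radii $2^kr$ and $2^{k+1}r$ differ by at most $C2^{k\mu}D(r)$ in $\|\cdot\|_{2^kr}$. For $2^k\le R$ they thus differ by at most $CR^{\mu_0}2^{k(\mu-\mu_0)}D(r)$ in $\|\cdot\|_{Rr}$. We sum over $k$.
\end{proof}

\begin{lemma}\label{cutoff}
Let $d$ be the distance to a compact $C^1$ curve in the boundary of a bounded Lipschitz domain of $\R^3$. The functions $\chi_k:=\min\{1,(2+k^{-1}\log d)_+\}$ vanish near the curve and increase to $1$, and $\chi_kw\to w$ in $H^1$ for every $w\in H^1$.
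\end{lemma}

\begin{proof}
We have $|\nabla\chi_k|\le2(d|\log d|)^{-1}\mathbf 1_{\{d<e^{-k}\}}$. By Hardy's inequality in codimension two, $w/(d\log d)$ is square integrable near the curve.
\end{proof}

The following variant of the implicit function theorem needs no surjectivity, because the solutions are given.

\begin{lemma}\label{ift}
Let $F$ be a map of class $\Cs$ from a neighborhood of $(\x_0,0)$ in $\cX\times\R^n$ into $\cY$, where $\cX$ and $\cY$ are Banach spaces. Assume that $K:=D_\x F(\x_0,0)$ is injective, and that $\|\dot\x\|\le C(\|K\dot\x\|+\|\dot\x\|_{\rm w})$ for a compact seminorm $\|\cdot\|_{\rm w}$. If $F(\x_t,t)=0$ for small $t$ and $\x_t\to\x_0$ as $t\to0$, then $t\mapsto\x_t$ is of class $\Cs$ near $0$.
\end{lemma}

\begin{proof}
A sequence of unit vectors whose images by $K$ tend to $0$ would have a Cauchy subsequence, contradicting injectivity. So $K$ is bounded below. Near $(\x_0,0)$ we then have $\|F(\x,t)-F(\bar\x,t)\|\ge c\|\x-\bar\x\|$. Hence $\x_t$ is Lipschitz, and $K_t:=D_\x F(\x_t,t)$ is bounded below by $c$.

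From $K_t(\x_{t+h}-\x_t)=-D_tF\,h+o(h)$, the difference quotients of $\x_t$ are Cauchy. The partial derivatives therefore exist, solve $K_t\partial_j\x_t=-\partial_{t_j}F$, and are continuous. The same argument applies to the differentiated equations, so $\x_t$ is smooth by induction.

Let $F$ be analytic, with multilinear Taylor coefficients of order $k$ bounded by $C_1^k$ near $(\x_0,0)$. By induction, the norms of the Taylor coefficients of $s\mapsto\x_{t+sh}-\x_t$, for $|h|=1$, are dominated by those of the analytic solution $m(s)$ of
\[
c\,m=C_1s+\sum_{k\ge2}C_1^k(s+m)^k,\qquad m(0)=0.
\]
These bounds are uniform in $t$ and $h$, so $\x_t$ is analytic.
\end{proof}

\subsection{Elliptic theory}

\begin{lemma}\label{robin}
Let $A\in\cK$ be constant, let $k$ be a smooth positive function on $\overline{\B_1}$, and let $\epsilon>0$. If $z\in H^2(\B_1)$ satisfies $T_1z=n_1$, $T_3z=n_3$ and $z_2+\epsilon k(T_2z-n_2)=\psi$ on $\Sigma$, then
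\[
\|z\|_{H^2(\B_{1/2})}\le C\big(\|Lz\|_{L^2}+\|n\|_{H^{1/2}}+\|\psi\|_{H^{3/2}}+\|z\|_{L^2}\big),
\]
with $C$ independent of $\epsilon$.
\end{lemma}

\begin{proof}
Subtracting an $H^2$ field with trace $\psi\e_2$ and traction $n$, we may assume that $n=0$ and $\psi=0$. Then $Tz=-(\epsilon k)^{-1}z_2\e_2$. Testing with $\chi^2z$ bounds $\nabla z$ in $L^2_{\rm loc}$ and $\epsilon^{-1/2}z_2$ in $L^2_{\rm loc}(\Sigma)$. For a tangential difference quotient,
\[
-D_h(Tz)\cdot D_hz\ge\epsilon^{-1}\big(c|D_hz_2|^2-C|z_2|^2\big).
\]
The last term has just been bounded, and we conclude as in Lemma~\ref{H2}.
\end{proof}

The last statement is the case of order one, in dimension two, of~\cite[Corollary 1.4]{RTW}. For bounded continuous functions, distributional and viscosity solutions of this problem coincide.

\begin{theorem}[Ros-Oton, Torres-Latorre, Weidner]\label{rtw}
Let $\mathcal MU(x):=\mathrm{p.v.}\int_{\R^2}(U(x)-U(x+z))K(z)\,dz$, where $K$ is even, homogeneous of degree $-3$, and smooth and positive away from $0$. Let $\phi\in C^3$, and let $U$ be a bounded continuous solution of $\min\{\mathcal MU,U-\phi\}=0$ in the unit disc. Let $\beta\in(0,1/2)$, and assume that $0\in\partial\{U>\phi\}$. Then there are $c\ge0$ and a unit vector $\xi$ such that
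\[
\big|U(x)-\phi(x)-c(x\cdot\xi)_+^{3/2}\big|\le C\big(\|\phi\|_{C^3}+\|U\|_{L^\infty(\R^2)}\big)|x|^{3/2+\beta},\qquad|x|<1/4,
\]
where $C$ depends only on $K$ and $\beta$.
\end{theorem}

\end{document}
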